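# Scheduling Jobs That Can Be Both Early and Tardy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonpreemptive single machine scheduling with agreeable target start times and due dates. Each job pays a penalty $\phi(E_j,T_j)$ depending on both its earliness and its tardiness, and the largest payment is to be minimized. Let $\phi$ be fixed, isotonic, lower semicontinuous and semialgebraic. We show that the problem is solvable in polynomial time if every nonempty bounded level set of $\phi$ is a rectangle, possibly with one corner cut off at slope $-1$, and that it is NP-hard otherwise. An index of the level sets yields a pseudopolynomial algorithm when it is finite and, under a growth condition, strong NP-hardness when it is infinite. For the penalties $uE^\alpha+vT^\beta$ with positive rational parameters, we determine the complexity and the existence of approximation schemes in every case.

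## 1 Introduction

A job that takes longer than the interval between its target start time and its due date must begin early, finish late, or do both. If one customer bears both penalties, it is natural to judge a schedule by the largest combined penalty of any job. The classical minmax results concern a different quantity, which combines the largest earliness with the largest tardiness, whichever jobs incur them. For that quantity the shape of the penalty has no influence on the best sequence. We ask for which penalties this remains true when they are combined job by job, and how hard the problem becomes for the others.

There are $n$ jobs and one machine, which is available at all real times. Job $j$ has a processing time $p_j>0$, a target start time $r_j$ and a due date $d_j>r_j$. A schedule $\sigma$ assigns real start times $S_j$ and completion times $C_j:=S_j+p_j$ so that no two jobs overlap. The order in which the jobs are processed is its *sequence*. The earliness, tardiness and *excess* of job $j$ are

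$$E_j:=\max\{0,r_j-S_j\},\qquad T_j:=\max\{0,C_j-d_j\},\qquad e_j:=p_j-(d_j-r_j).$$

Note that $E_j+T_j\ge e_j$, with equality if the job is both early and tardy. We assume throughout that the windows $[r_j,d_j]$ are *agreeable*, that is,

$$r_1\le\cdots\le r_n,\qquad d_1\le\cdots\le d_n, \tag{1}$$

and we call $1,\dots,n$ the *natural* sequence. Two kinds of objective can be formed:

(a) $\sigma\mapsto\phi(\max_jE_j,\max_jT_j)$

(b) $\sigma\mapsto\max_j\phi(E_j,T_j)$

Here $\phi$ is isotonic, meaning nondecreasing in each argument. Our subject is (b). The following examples describe the closest earlier work and show where the two objectives differ.

**Example 1** For $\phi(x,y)=\max\{g(x),h(y)\}$ the objectives coincide. Sidney [Sid77] solved this case for continuous $g$ and $h$, and Lakshminarayan et al. [LLPR78] improved the running time to $O(n\log n)$. Extending work of Achuthan et al. [AGS81], Ferris and Vlach [FV90] reduced (a) to the maximum lateness problem for all lower semicontinuous isotonic penalties.

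We shall use the following part of their work [FV90, Lemmas 5, 6 and 8]. Let $\eta$ process the jobs in the natural sequence, each as soon as possible subject to $S_j\ge r_j$. Let $\Delta$ be its maximum tardiness, and let $\sigma_x$ be $\eta$ advanced by $x\in[0,\Delta]$. Then

$$\max_jE_j(\sigma_x)\le x,\quad \max_jT_j(\sigma_x)\le\Delta-x,\quad \max_jE_j(\sigma)+\max_jT_j(\sigma)\ge\Delta\ \text{ for all }\sigma. \tag{2}$$

Ferris and Vlach also list $\max_j\{g(E_j)+h(T_j)\}$ among the objectives of practical interest, but their reduction does not cover it.

**Example 2** Garey et al. [GTW88] minimize $\max_j|S_j-r_j|$ in polynomial time. This is (b) with $\phi(x,y)=x+y$ and all $e_j=0$. Hoogeveen [Hoo96] gives polynomial algorithms for variants of (a) in which $A\le d_j-r_j\le A+p_j$ for a constant $A$. Neither paper needs (1), but in both the objective depends only on the two maxima.

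**Example 3** Sequencing with release times and deadlines is strongly NP-hard [LRB77, GJ79]. The standard proofs fix some jobs in place and pack the others between them. We borrow this idea. Those proofs use nested windows, which (1) forbids, so in our construction the penalty itself has to hold jobs in place.

**Example 4** Let $\phi(x,y)=x+2y$, and take two jobs whose data $(p_j,r_j,d_j)$ are $(3,0,4)$ and $(12,1,5)$. Processing job 2 on $[-7,5]$ and job 1 on $[5,8]$ gives (b) the value 8. In the natural sequence, a value below 9 requires $S_1>-9$. Then $T_2>1$, and $E_2+T_2\ge8$ gives $E_2+2T_2>9$. Thus the natural sequence can fail even for linear penalties.

In Section 2 we classify the semialgebraic penalties as polynomial or NP-hard for (b). Under a growth condition we also separate the pseudopolynomial cases from the strongly NP-hard ones. Section 3 treats $g(E_j)+h(T_j)$. It follows, for instance, that

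- $\max_j(E_j+T_j)$ can be minimized in polynomial time;
- $\max_j(E_j+2T_j)$, $\max_j(E_j^2+T_j^2)$ and $\max_j(\sqrt{E_j}+\sqrt{T_j})$ give NP-hard problems that are solvable in pseudopolynomial time;
- $\max_j(\sqrt{E_j}+T_j)$ gives a strongly NP-hard problem.

We know of no earlier classification for (b).

## 2 The general problem

Fix an isotonic, lower semicontinuous function $\phi:\mathbb R_+^2\to\mathbb R\cup\{+\infty\}$. The *cost* of a schedule is its value under (b), and $\lambda^*$ denotes the least cost. Problem $\mathcal P(\phi)$ asks for the sequence of an optimal schedule, given rational data satisfying (1). Our algorithms also supply the start times.

The minimum is attained for each sequence. Indeed, let $P:=\sum_jp_j$. Closing up idle time before $r_1$ and after $d_n$ moves a schedule into $I:=[r_1-P,d_n+P]$ without increasing any $E_j$ or $T_j$, and compactness then applies.

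A general penalty is sensitive to the unit of time, so we count denominators in the size of the data. We write all data as integer multiples of $1/Q$, with $Q$ a positive integer, and put $U:=Q\max_j\{1,p_j,|r_j|,|d_j|\}$. *Pseudopolynomial* means polynomial in $n$ and $U$. *Strongly NP-hard* means NP-hard even when $U$ is bounded by a polynomial in $n$.

We call $\phi$ *semialgebraic* if $\{(x,y,\lambda)\mid\phi(x,y)\le\lambda\}$ is a Boolean combination of polynomial inequalities with rational coefficients. Rational powers, jumps and infinite values are all allowed. We use the following standard facts [BPR06, Dri98].

- A set defined from semialgebraic sets by a first order formula is semialgebraic. In a semialgebraic family of subsets of $\mathbb R$, the number of components is bounded.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Near $0+$ and near $+\infty$, a semialgebraic function of one variable either vanishes identically or is asymptotic to $Ct^\rho$ for some $C\neq0$ and rational $\rho$.
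- Real numbers defined by a fixed formula with rational parameters are algebraic of bounded degree. Their heights are polynomial in those of the parameters, and they can be compared and approximated in polynomial time.

The level sets $D_\lambda:=\{(x,y)\mid\phi(x,y)\le\lambda\}$, $\lambda\in\mathbb R$, are closed and downward closed. Given a level set $D$, a schedule is *admissible* if $(E_j,T_j)\in D$ for all $j$. An unbounded level set contains a coordinate half-axis, in which case $\sigma_0$ or $\sigma_\Delta$ is admissible. We therefore concentrate on *proper* level sets, meaning those that are nonempty and bounded.

For a proper $D$, let $a$, $b$ and $c$ be the maxima of $x$, $y$ and $x+y$ over $D$. Then

$$0\le x\le a,\quad 0\le y\le b,\quad xy=0\quad\Longrightarrow\quad(x,y)\in D. \tag{3}$$

Let $\mu$ be the infimum of those $e$ for which there are $x,x'$ with

$$0\le x<x'\le\min\{a,e\},\qquad (x,e-x)\in D,\qquad (x',e-x')\notin D. \tag{4}$$

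A job of such an excess can become inadmissible on being advanced, although its earliness stays at most $a$. Let $\nu$ be the corresponding number with the coordinates exchanged, and define

$$\kappa(D):=\max\{a/\mu,\ b/\nu\},\qquad \kappa(\phi):=\sup\{\kappa(D_\lambda)\mid D_\lambda\text{ proper}\}.$$

Here $\inf\emptyset=\infty$, $\sup\emptyset=0$, $a/\infty=0$ and $a/0=\infty$. Note that $\mu<\infty$ implies $a>0$. Reversing time exchanges earliness with tardiness and preserves (1) after renumbering, so every statement about $\mu$ has a counterpart for $\nu$.

Our first lemma identifies the penalties for which the translates of $\eta$ still suffice.

**Lemma 5** *A proper level set has $\kappa(D)=0$ if and only if*

$$D=\{(x,y)\in\mathbb R_+^2\mid x\le a,\ y\le b,\ x+y\le c\}. \tag{5}$$

*If $\kappa(\phi)=0$ and $x^*$ minimizes $\max\{\phi(x,0),\phi(0,\Delta-x)\}$ over $[0,\Delta]$, then one of $\sigma_0,\sigma_{x^*},\sigma_\Delta$ is optimal.*

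**Proof** Equation (5) excludes (4) and its mirror image. Conversely, suppose that a point $(x',y')$ of the right side of (5) is not in $D$. Since $x'+y'\le c$, some point of $D$ has the same coordinate sum. These two points satisfy (4) or its mirror image, so $\kappa(D)>0$.

For the second assertion we may assume that $\lambda^*$ is finite and $D:=D_{\lambda^*}$ is proper. An optimal schedule shows that $e_j\le c$ for all $j$ and, by (2), that $\Delta\le a+b$. Comparing $x^*$ with $\min\{a,\Delta\}$, we obtain $x^*\le a$ and $\Delta-x^*\le b$. Hence in $\sigma_{x^*}$ every job has $E_j\le a$ and $T_j\le b$. Moreover, either $E_jT_j=0$ or $E_j+T_j=e_j\le c$. By (3) and (5), the schedule is admissible. □

When $\kappa(\phi)$ is positive, it bounds the disorder that an optimal sequence may need. A *descent across $k$* is a job $j>k$ whose immediate successor in the sequence is a job $i\le k$. The *width* of a sequence is the maximum over $k$ of the number of descents across $k$.

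**Lemma 6** *Let $D$ be proper, and let $q$ be a positive integer with $\kappa(D)\le q$. An admissible schedule with the fewest inversions has width at most $2q$, and each of its descents involves a job of positive excess.*

**Proof** Let $j$ be immediately followed by $i<j$. Exchange the two jobs so that $i$ starts at $S_j$ and $j$ completes at $C_i$. This removes an inversion, so at least one of the two becomes inadmissible.

Suppose that $i$ does, and call the descent one of the *first kind*. The new earliness $x'$ of $i$ is at most $a$, because $r_i\le r_j$, and its tardiness has not increased. By (3), it is now both early and tardy. Thus $S_j<r_i$, $0<x'<e_i$ and $(x',e_i-x')\notin D$. Its old earliness $x$ satisfies $x<x'$, and its old tardiness is at least $e_i-x$. So (4) holds with $e=e_i$, and $p_i>e_i\ge\mu$.

Fix $k$, and let $(j_1,i_1),\dots,(j_s,i_s)$ be the descents of the first kind across $k$, in order of time. If $s\ge1$, then

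$$S_{j_1}\ge r_{j_1}-a\ge r_k-a,\qquad S_{j_s}<r_{i_s}\le r_k.$$

The jobs $i_1,\dots,i_{s-1}$ are processed between these two times. Therefore $(s-1)\mu<a\le q\mu$, and $s\le q$.

In each remaining descent it is $j$ that becomes inadmissible. By time reversal $e_j>0$, and there are at most $q$ such descents across $k$. □

Sequences of small width can be searched by inserting jobs in order of index, much as for pyramidal tours in the traveling salesman problem [GLS85].

**Lemma 7** *Let $\Gamma\subset\mathbb R$ be finite and $w\ge1$. With $(n|\Gamma|)^{O(w)}$ arithmetic operations and evaluations of $\phi$, one can find a schedule that costs no more than any schedule of width at most $w$ with start times in $\Gamma$.*

**Proof** A *state* is a family of at most $w+1$ nonoverlapping intervals, with left ends in $\Gamma$ and right ends in $\Gamma+\{p_1,\dots,p_n\}$. Begin with the empty family. At stage $k$, choose $t\in\Gamma$ such that $[t,t+p_k]$ overlaps no member of the family, and add this interval. It may then be merged, by taking the convex hull, with its left neighbor, its right neighbor, or both. The move is allowed if the result is a state, and its cost is the penalty of job $k$ started at $t$.

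Every path of $n$ moves gives a schedule, because each state covers the jobs already placed. Conversely, in a schedule of width at most $w$, the jobs $1,\dots,k$ form at most $w+1$ maximal blocks of consecutively processed jobs. If the start times lie in $\Gamma$, the convex hulls of these blocks, for $k=1,\dots,n$, form a path. It therefore suffices to find a path whose largest move cost is least, in an acyclic graph of size $(n|\Gamma|)^{O(w)}$. If there is no path, return $\eta$. □

The next lemma supplies the sets $\Gamma$. Write $\lambda(\pi)$ for the least cost of a schedule with sequence $\pi$.

**Lemma 8** *Let $\phi$ be semialgebraic. In time $(nU)^{O(1)}$ one can compute a set $Z$, and sets $\Gamma_\lambda$ for $\lambda\in Z$, with the following property. If $\lambda(\pi)<\infty$, then $\lambda(\pi)\in Z$, and this cost is attained by a schedule with sequence $\pi$ and start times in $\Gamma_{\lambda(\pi)}$. All elements of these sets are algebraic, of bounded degree and of height $(nU)^{O(1)}$.*

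**Proof** The start times in $I$ at which job $j$ pays at most $\lambda$ form a bounded number of disjoint compact intervals $[l_{j,s}(\lambda),u_{j,s}(\lambda)]$, which we number from the left. If $i$ precedes or equals $j$ in $\pi$, let $z_{ij}$ be the total processing time from $i$ up to, but excluding, $j$.

The sequence can be timed with cost at most $\lambda$ if and only if an interval $s_j$ can be chosen for each job so that

$$l_{i,s_i}(\lambda)+z_{ij}\le u_{j,s_j}(\lambda)$$

for all such pairs. Necessity is clear. For sufficiency take $S_j:=\max_i\{l_{i,s_i}(\lambda)+z_{ij}\}$.

It follows that $[\lambda(\pi),\infty)$ is a finite union of finite intersections of sets

$$\{\lambda\mid l_{i,s}(\lambda)\text{ and }u_{j,s'}(\lambda)\text{ exist, and }l_{i,s}(\lambda)+z\le u_{j,s'}(\lambda)\},$$

where $z\in[0,P]$ is a multiple of $1/Q$. Hence $\lambda(\pi)$ is a boundary point of one of them. There are $O(n^3U)$ such sets, each defined by one of finitely many fixed formulas with rational parameters of height $O(nU)$. Let $Z$ consist of their boundary points, and let $\Gamma_\lambda$ consist of all the numbers $l_{i,s}(\lambda)+z$. □

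We turn to lower bounds. Given positive integers $s_1,\dots,s_k$ with sum $mB$, a *packing* is a division of them into $m$ groups of sum $B$. Deciding whether a packing exists is NP-complete for $m=2$ (PARTITION), and strongly NP-complete when $m$ is part of the input (3-PARTITION) [GJ79].

An *obstruction* for a proper $D$ is a tuple $(e_0,x,x',\theta)$ such that $(e_0,x,x')$ satisfies (4) and

$$0<\theta\le\min\{x',e_0-x'\},\qquad (x'-\theta,\ e_0-x'-\theta)\notin D.$$

Since $D$ is closed, (3) shows that every solution of (4) extends to an obstruction. Note that $\theta\le\min\{a,b,e_0\}$.

**Lemma 9** *Let $(e_0,x,x',\theta)$ be an obstruction for $D$, and let a packing instance with $m\ge2$ be given. Suppose that $m=2$ or $a\ge4m(e_0+b)$. For each integer $Q\ge8mB/\theta$ there is a scheduling instance satisfying (1) such that:*

- *it has $k+2m-1$ jobs, and its data are multiples of $1/Q$ of magnitude $O(a+m(e_0+b))$;*
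- *it has an admissible schedule if and only if a packing exists;*
- *a packing can be read from the sequence of any admissible schedule.*

**Proof** Put $\varepsilon:=2/Q$ and $\ell:=4\varepsilon B$, so that $m\ell\le\theta$. Choose a multiple $e$ of $1/Q$ in $[e_0-\theta,e_0]$. Then $e\ge x'$ and $(x,e-x)\in D$, whereas $(t,e-t)\notin D$ for $t\in[x'-\theta,x']$. Let $z$ be the largest $t\in[x,x']$ with $(t,e-t)\in D$. We have

$$z+\theta<x',\qquad (t,e-t)\notin D\quad\text{for }z<t\le x'. \tag{6}$$

Choose further multiples of $1/Q$:

$$L\in[e_0+b,\,2(e_0+b)],\quad \tilde a\in[a-\varepsilon,a],\quad \tilde b\in[b-2\varepsilon,b-\varepsilon],\quad \tilde z\in[z,z+\varepsilon].$$

Put $\tau_i:=i\ell+2(i-1)L$. The instance has a job $V$, two *walls* $W_i,W_i'$ for each $i=1,\dots,m-1$, and one *item* for each $s_j$.

| job | processing time | target start | due date |
|---|---|---|---|
| $V$ | $L+\tilde a$ | $-L$ | $0$ |
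| $W_i$ | $L$ | $\tau_i+\tilde z$ | $\tau_i+\tilde z+L-e$ |
| $W_i'$ | $L$ | $\tau_i+\tilde z$ | $\tau_i+2L-\tilde b$ |
| item $j$ | $4\varepsilon s_j$ | $\tau_{m-1}+\tilde z$ | $\tau_m-\tilde b$ |

Since $0\le\tilde z\le e<L$ and $0\le\tilde b\le L$, every window has positive length. The same inequalities give (1) for the order $V,W_1,W_1',\dots,W_{m-1},W_{m-1}'$, followed by the items.

Suppose first that a packing exists. Complete $V$ at time 0. From time $\xi:=\tilde z-z\in[0,\varepsilon]$, process without idle time the first group, $W_1$, $W_1'$, the second group, and so on. Then $V$ has $(E,T)=(\tilde a,0)$ and each $W_i$ has $(E,T)=(z,e-z)$. The jobs $W_i'$ and the items of the last group are not early, and have tardiness at most $\tilde b+\xi\le b$. The other items are not tardy, and have earliness at most

$$\tau_{m-1}+z\le x'+2(m-2)L\le a.$$

The schedule is therefore admissible.

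Now take any admissible schedule. Job $V$ starts no later than $b-L-\tilde a<-a$, while every other job starts after $-a$. Thus $V$ comes first. It completes no earlier than $\tilde a-a\ge-\varepsilon$.

The walls are processed in the listed order. Otherwise, let the $s$th listed wall be the first one out of place. It completes no earlier than $(s+1)L-\varepsilon$, and its due date is at most $sL+(m-1)\ell$. Its tardiness then exceeds $L-\theta\ge b$, which is impossible.

Consequently $W_i$ starts no earlier than $2(i-1)L-\varepsilon$, and its earliness is at most $\tilde z+i\ell+\varepsilon\le z+\theta$. By (6), its earliness is at most $z$. Hence $W_i$ starts no earlier than $\tau_i$. On the other hand, $W_i'$ completes by $\tau_i+2L+2\varepsilon$.

No item therefore fits between $W_i$ and $W_i'$. As all items complete by $\tau_m+2\varepsilon$, the walls divide them into $m$ groups, the $i$th lying in $[\tau_i-\ell-\varepsilon,\ \tau_i+2\varepsilon]$. The length of a group is a multiple of $4\varepsilon$ not exceeding $\ell+3\varepsilon$, so it is at most $\ell$. The total length is $m\ell$, so the groups form a packing. □

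We can now prove the main result. Its last part uses the growth condition

$$\text{there is }K\ge1\text{ such that }(a/K,\,b/K)\in D\text{ for every proper level set }D. \tag{7}$$

**Theorem 10** *Let $\phi$ be isotonic, lower semicontinuous and semialgebraic.*

- *(a) If $\kappa(\phi)=0$, then $\mathcal P(\phi)$ is solvable in polynomial time.*
- *(b) If $\kappa(\phi)>0$, then $\mathcal P(\phi)$ is NP-hard.*
- *(c) If $\kappa(\phi)<\infty$, then $\mathcal P(\phi)$ is solvable in pseudopolynomial time.*
- *(d) If $\kappa(\phi)=\infty$ and (7) holds, then $\mathcal P(\phi)$ is strongly NP-hard.*

**Proof** Part (a) follows from Lemma 5, since the least minimizer $x^*$ is defined by a fixed formula in $\Delta$.

For (b), after reversing time if necessary, some proper level set has an obstruction. The conditions are semialgebraic, so the level and the obstruction can be taken to be fixed algebraic numbers. Apply Lemma 9 with $m=2$ and $Q=\lceil16B/\theta\rceil$. Its five numbers $e,L,\tilde a,\tilde b,\tilde z$ are computable in time polynomial in $\log Q$. If a packing exists, every optimal schedule is admissible. We can thus decide PARTITION by checking whether an optimal sequence displays a packing.

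For (c), put $q:=\max\{1,\lceil\kappa(\phi)\rceil\}$. If $\lambda^*=\infty$ or $D_{\lambda^*}$ is unbounded, then $\sigma_0$ or $\sigma_\Delta$ is optimal. Otherwise Lemma 6 gives an optimal sequence of width at most $2q$. By Lemma 8, this sequence has an optimal timing in $\Gamma_{\lambda^*}$, and $\lambda^*\in Z$. Applying Lemma 7 to every $\Gamma_\lambda$ therefore finds an optimal schedule in pseudopolynomial time.

For (d), we may assume that the supremum of $a/\mu$ is infinite. For each real $m\ge2$ there is then a proper level set with an obstruction satisfying $a>4m(K+1)e_0$. Since $x'\le e_0<a/K$ and $(x',e_0-x')\notin D$, condition (7) forces $e_0>b/K$. Hence

$$a\ge4m(e_0+b).$$

Select the level and an obstruction satisfying this inequality as semialgebraic functions of $m$. At integers $m\ge2$, the numbers $a$ and $1/\theta$ are then bounded by a polynomial in $m$, and all the selected numbers are computable in polynomial time. With $Q=\lceil8mB/\theta\rceil$, Lemma 9 produces an instance in which $U$ is polynomial in $m$ and $B$. This is the required reduction from 3-PARTITION. □

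When $\kappa(\phi)<\infty$, the proof gives the following procedure.

**Step 1** Construct $\eta$ and $\Delta$. If $\kappa(\phi)=0$, return the best of $\sigma_0,\sigma_{x^*},\sigma_\Delta$.

**Step 2** Compute $Z$. For each $\lambda\in Z$, apply Lemma 7 to $\Gamma_\lambda$ with $w=2\lceil\kappa(\phi)\rceil$.

**Step 3** Return the best of $\sigma_0$, $\sigma_\Delta$ and the schedules found in Step 2.

The first question of the introduction can be answered without assuming that $\phi$ is semialgebraic.

**Corollary 11** *Let $\phi$ be isotonic and lower semicontinuous. The natural sequence is optimal for all instances satisfying (1) if and only if every proper level set has the form (5). If some proper level set does not, then $\mathcal P(\phi)$ has no polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof** Sufficiency is Lemma 5. If (5) fails, apply Lemma 9 with $m=2$, reversing time if necessary. For $s_1=s_2=1$ an admissible schedule exists, but none has the natural sequence, which puts both items on the same side of the walls.

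For a general PARTITION instance, choose $Q$ depending only on the input length and having polynomially many digits. Then $Q,e,L,\tilde a,\tilde b,\tilde z$ can be supplied as advice. □

## 3 Additive penalties

We now apply the classification to the objective $\max_j\{g(E_j)+h(T_j)\}$ listed in [FV90].

**Corollary 12** *Let $\phi(x,y)=g(x)+h(y)$, where $g,h:\mathbb R_+\to\mathbb R_+$ are nondecreasing, lower semicontinuous, unbounded and semialgebraic, with $g(0)=h(0)=0$.*

- *(a) If $g(x)=\gamma\max\{0,x-a_0\}$ and $h(y)=\gamma\max\{0,y-b_0\}$ for some $a_0,b_0\ge0$ and a common slope $\gamma>0$, then $\mathcal P(\phi)$ is solvable in polynomial time. In every other case it is NP-hard.*
- *(b) If $g$ and $h$ are convex, then $\kappa(\phi)\le1$, so $\mathcal P(\phi)$ is solvable in pseudopolynomial time.*
- *(c) If $g$ and $h$ are continuous at 0, then (7) holds, so $\mathcal P(\phi)$ is pseudopolynomial or strongly NP-hard according as $\kappa(\phi)$ is finite or infinite.*

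**Proof** (a) The displayed functions have level sets of the form (5), with $a=a_0+\lambda/\gamma$, $b=b_0+\lambda/\gamma$ and $c=a_0+b_0+\lambda/\gamma$.

Conversely, suppose $\kappa(\phi)=0$, and put $\chi(s):=\min\{\phi(x,y)\mid x+y=s\}$. Every $D_\lambda$ with $\lambda\ge0$ is proper, so (5) gives

$$g(x)+h(y)=\max\{g(x),h(y),\chi(x+y)\}.$$

Let $a_0$ and $b_0$ be the largest zeros of $g$ and $h$. For $x>a_0$ and $y>b_0$ we obtain $g(x)+h(y)=\chi(x+y)$, and hence

$$g(x+t)-g(x)=h(y+t)-h(y)\qquad(t\ge0).$$

This common value depends only on $t$ and is additive and nondecreasing, so it equals $\gamma t$. Unboundedness gives $\gamma>0$. On these ranges, then, $g(x)=\gamma(x-a_0)+g_0$ and $h(y)=\gamma(y-b_0)+h_0$ with $g_0,h_0\ge0$. For $s>a_0+b_0$ we have

$$\gamma(s-a_0-b_0)+g_0+h_0=\chi(s)\le\phi(s-b_0,b_0)=\gamma(s-a_0-b_0)+g_0.$$

So $h_0=0$, and symmetrically $g_0=0$. Now apply Theorem 10.

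(b) If (4) holds with $e\le a$, then $(x',e-x')$ lies between the points $(x,e-x)$ and $(e,0)$ of the convex set $D$, a contradiction. Hence $\mu\ge a$, and likewise $\nu\ge b$.

(c) Near 0, the function $g$ vanishes or is asymptotic to a multiple of a positive power. Near infinity it is asymptotic to a multiple of a positive power. So there are $K_1\ge1$ and $0<x_0<x_1$ such that $g(x/K_1)\le g(x)/2$ for $x\le x_0$ and for $x\ge x_1$. By monotonicity, every $K\ge K_1x_1/x_0$ gives $g(x/K)\le g(x)/2$ for all $x$. Take $K$ large enough for $h$ as well. Then $\phi(a/K,b/K)\le\lambda$ at every level $\lambda\ge0$. □

For approximation we need candidate start times whose number does not depend on $U$. Let $\mathcal A$ be the set of the $O(n^3)$ numbers $\rho+p_i+\cdots+p_{j-1}$, where $1\le i\le j\le n$ and $\rho$ is any target start time or due date.

**Lemma 13** *Under the hypotheses of Lemma 6, if an admissible schedule exists, then there is one of width at most $2q$ whose start times are all within $3(a+b)$ of $\mathcal A$.*

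**Proof** Take the schedule of Lemma 6. Call a job *long* if its excess is positive and *short* otherwise. Consecutive short jobs occur in increasing order. Advance each short job in turn as far as its predecessor and the bound $E_j\le a$ allow. A short job is never both early and tardy, so the schedule remains admissible.

A long job $k$ starts in $[r_k-a,r_k+b]$, and every job of larger index that precedes it lies wholly in this interval. Likewise $k$ completes in $[d_k-a,d_k+b]$, and this interval contains every job of smaller index that follows it. Call all these jobs, including $k$, *pinned*. Each end of a pinned job is within $a+b$ of a target start time or due date.

Suppose $j$ is not pinned. Go back from $j$ as far as possible through unpinned jobs with no idle time between them, arriving at a job $i$. Job $i$ starts at $r_i-a$ or at the completion of a pinned job. Thus $S_i$ is within $a+b$ of a target start time or due date $\rho$. The jobs processed from $i$ to $j$ have increasing indices, and it remains to bound the length of the jobs with indices between $i$ and $j$ that are missing from this stretch.

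If a missing job precedes $i$, then a descent, and hence a long job, occurs in the part of the sequence from it to $i$. Let $k$ be the last long job before $i$. Since $i$ is not pinned, $k<i$. So all such missing jobs precede $k$ and have larger index, and their total length is at most $a+b$. The same bound holds for missing jobs that follow $j$. Therefore $S_j$ is within $3(a+b)$ of $\rho+p_i+\cdots+p_{j-1}$. □

**Theorem 14** *Let $\phi(x,y)=ux^\alpha+vy^\beta$, where $u,v,\alpha,\beta$ are fixed positive rationals.*

- *(a) If $\alpha=\beta=1$ and $u=v$, then $\mathcal P(\phi)$ is solvable in polynomial time.*
- *(b) In every other case with $\alpha=\beta$ or $\min\{\alpha,\beta\}\ge1$, it is NP-hard, is solvable in pseudopolynomial time, and has a fully polynomial time approximation scheme.*
- *(c) If $\alpha\ne\beta$ and $\min\{\alpha,\beta\}<1$, it is strongly NP-hard. It has a polynomial time approximation scheme, but no fully polynomial one unless $\mathrm P=\mathrm{NP}$.*

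**Proof** At a level $\lambda>0$ we have $ua^\alpha=vb^\beta=\lambda$, and (7) holds with $K=2^{1/\min\{\alpha,\beta\}}$. Hence $\mu,\nu\ge\min\{a,b\}/K$, and

$$\kappa(D_\lambda)\le K\max\{a/b,\,b/a\}. \tag{8}$$

If $\alpha=\beta$, the ratio $a/b$ is constant, so $\kappa(\phi)<\infty$. If $\alpha\ne\beta$, the ratio takes every positive value. If in addition $\alpha<1$, then $(0,b)\in D_\lambda$ while $(x,b-x)\notin D_\lambda$ for small $x>0$. Thus $\mu\le b$ and $\kappa(\phi)=\infty$. The case $\beta<1$ is symmetric. Theorem 10 and Corollary 12 now give all the assertions about exact solution.

For approximation we may assume $\Delta>0$, since otherwise $\eta$ costs nothing. Let $a,b$ refer to $D:=D_{\lambda^*}$. Comparison with $\sigma_0$ and $\sigma_\Delta$ gives $a,b\le\Delta$, and (2) gives $a+b\ge\Delta$.

Suppose that $\kappa(D)\le q$ for a positive integer $q$. Take a rational $\varepsilon\in(0,1)$, put $\delta:=\varepsilon\Delta/(2n)$, and let $\Gamma$ consist of the multiples of $\delta$ within $7\Delta$ of $\mathcal A$. Then $|\Gamma|=O(n^4/\varepsilon)$.

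In the schedule of Lemma 13, replace the start time $S$ of the $k$th job processed by $\delta(\lceil S/\delta\rceil+k-1)$. The delays increase along the sequence, so no overlap is created. They are at most $n\delta\le\varepsilon\max\{a,b\}$. If $a>b$, also advance the whole schedule by $n\delta$. All start times now lie in $\Gamma$. Either only tardiness has increased, by at most $\varepsilon b$, or only earliness has increased, by at most $\varepsilon a$. The cost is therefore at most

$$\bigl(1+O(\varepsilon^{\min\{1,\alpha,\beta\}})\bigr)\lambda^*.$$

Lemma 7 finds a schedule at least this good in $(n/\varepsilon)^{O(q)}$ operations. In case (b), $q$ can be taken constant, and we have a fully polynomial scheme.

In case (c), use $q:=\lceil K/\varepsilon\rceil$, and also try $\sigma_0$ and $\sigma_\Delta$. By (8), the preceding argument applies unless $b<\varepsilon a$ or $a<\varepsilon b$. In the first event $\sigma_\Delta$ costs at most $u(a+b)^\alpha\le(1+\varepsilon)^\alpha\lambda^*$. In the second, $\sigma_0$ costs at most $(1+\varepsilon)^\beta\lambda^*$. This gives a polynomial time scheme.

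Finally, by Lemma 8 the values $\lambda(\pi)$ are algebraic numbers of bounded degree and height $(nU)^{O(1)}$. The standard root bounds [BPR06] give a constant $C$ such that these values are at most $(2nU)^C$, and distinct ones differ by at least $(2nU)^{-C}$. A schedule with relative error below $(2nU)^{-2C}$ thus has an optimal sequence. A fully polynomial scheme would find one in pseudopolynomial time, which in case (c) implies $\mathrm P=\mathrm{NP}$. □

We close by returning to Example 1. The level sets of $\max\{g(x),h(y)\}$ are rectangles, so Lemma 5 recovers the known solution, with no need for symmetry or continuity. For the additive penalties of Corollary 12, by contrast, any jump, any curvature and any difference between the two slopes makes the problem NP-hard.

One distinction is left open. If $\kappa(\phi)=\infty$ and (7) fails, Theorem 10 gives NP-hardness but does not say whether it holds in the strong sense. This happens for the additive fixed charge penalty with $g(0)=h(0)=0$ and $g(x)=h(x)=1+x$ for $x>0$.
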